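# Bias, Memory and Efficiency in Online Conformal Inference: A Sharp Threshold for Sliding-Window Updates under Slow Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal inference attains long-run coverage on every bounded score sequence by feeding back one bit per round. Recent methods also feed back residual magnitudes from a sliding window and accept a coverage bias in return. We determine how much bias such an improvement requires. We consider all rules whose threshold increment is a fixed bounded function of the last $W$ residuals and whose worst-case coverage bias is at most $\delta$. Efficiency is measured by quantile regret in a location model with known smooth noise and a Gaussian random-walk drift of step size $\omega$. As $\delta,\omega\to0$, the tuned one-bit tracker is optimal in this class, leading constant included, **if and only if** $W(\delta^2+\omega)\to0$. If $W(\delta^2+\omega)\to\infty$, the class attains the Fisher-information bound that holds for all algorithms. For short windows, $W\omega\to0$, the critical bias is therefore of order $W^{-1/2}$. At this scale we give explicit lower and upper bounds on the regret that agree to first order in $\delta\sqrt W$.

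## 1 Introduction

The quantile tracker raises its threshold after a miss and lowers it after a cover. Its long-run miscoverage equals the target on every bounded score sequence (Gibbs & Candès, 2021; Angelopoulos et al., 2023). However, it ignores how far each score fell from the threshold.

The ε-HQ-DCOCI framework (Anonymous, 2026) is designed to recover this information. It combines a magnitude-dependent gradient, a residual rescaling, an insensitive zone and a momentum term, the last three computed on sliding windows. Its coverage guarantee (Corollary 5.4 there) contains an "intrinsic bias" term that does not decay with the horizon or the window length. Could a better loss, rescaling or momentum term remove the bias and still improve on the one-bit tracker?

For short windows and slow drift, we show that the answer is no. The bias can be reduced to order $W^{-1/2}$, and any smaller order forfeits the whole asymptotic gain. Our contributions are as follows.

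- **Structure.** A window rule has zero bias exactly when it is the one-bit tracker plus a correction that does not accumulate. A small bias $\delta$ lets its influence function move only $O(\delta\sqrt W)$ away from the coverage bit.
- **Lower bound.** In a smooth location model with slow random-walk drift, we bound the regret of every short-window rule with vanishing bias. The rule may be discontinuous and may be tuned to the model.
- **Constructions.** We give two rules, one with bias $O(W^{-1/2})$ and one with zero bias for long windows. Their coverage holds on all bounded sequences. When tuned to the noise law, they show that the threshold $W(\delta^2+\omega)\asymp1$ is sharp.

Section 2 gives the setting and related work. Section 3 studies window rules, Section 4 presents the constructions, and Section 5 states the regret bounds. Section 6 evaluates them and Section 7 concludes. The main proofs are in the appendices.

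## 2 Background

### 2.1 Problem Setup

At round $t$, an algorithm chooses a threshold $q_t$ from past scores and then observes the score $s_t$. It misses when the residual $z_t=s_t-q_t$ is positive. Fix $\alpha\in(0,1)$ and put
$$b(z)=\mathbf 1\{z>0\}-\alpha,\qquad \sigma^2=\alpha(1-\alpha),\qquad m=\min(\alpha,1-\alpha).$$
The *one-bit tracker* is $q_{t+1}=q_t+\eta b(z_t)$. Validity is measured without any model:
$$\mathrm{Bias}=\sup_{(s_t)\text{ bounded}}\ \limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}b(z_t)\Big|.$$
Efficiency is measured in a model where magnitudes are informative.

**Assumption 2.1 (Drift Model).** *The scores are $s_t=q_t^*+\xi_t$, where $q_t^*=q_{t-1}^*+\omega\zeta_t$ and $q_0^*=0$. The variables $\zeta_t\sim N(0,1)$ and $\xi_t\sim F$ are all independent. The law $F$ has a $C^2$ density $f$ with $\int|f''|<\infty$ and finite Fisher information $I$. Also $F(0)=1-\alpha$ and $f_0:=f(0)>0$.*

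Thus $q_t^*$ is the true quantile. Let $e_t=q_t-q_t^*$. The expected quantile loss $z\,b(z)$ at $q_t$ exceeds that at $q_t^*$ by $D(e_t)$, and we define the regret per round accordingly:
$$D(e)=\int_0^e(F(u)-F(0))\,du=\tfrac12f_0e^2+O(|e|^3),\qquad \mathrm{Reg}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E D(e_t).$$

Inner products and norms of functions are taken in $L^2(F)$. The Fisher score $\varphi=-f'/f$ satisfies $\|\varphi\|^2=I$ and $\langle b,\varphi\rangle=f_0$. The angle $\theta$ between $b$ and $\varphi$ is therefore given by
$$\cos\theta=\frac{f_0}{\sigma\sqrt I}.$$
We have $0<\theta<\pi/2$, because $f_0>0$ and only $b$ jumps at zero.

### 2.2 Online Conformal Inference

Wu et al. (2025) and Anonymous (2026) add magnitude-dependent terms to the one-bit update. Recent lower bounds address the speed at which coverage is enforced on i.i.d. data. Gui et al. (2026) find a phase transition at coverage error $T^{-1/2}$, and Liu (2026) prices a hard miscoverage quota. Both allow unlimited memory, and their constructions keep a separate count of all past misses. We instead ask what a finite window of residuals can achieve under drift. To our knowledge, no earlier result relates window length, worst-case bias and tracking efficiency.

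### 2.3 Tracking and Robust Statistics

For a fixed small-step recursion, it is classical that tracking efficiency depends on the correlation of the update with the Fisher score (Benveniste et al., 1990; see Livieri & Palmari, 2026, for a recent treatment). Our lower bound must handle rules that change arbitrarily with $\omega$, with no prescribed step size or smoothness.

Trading bias against efficiency is the theme of robust statistics (Hampel et al., 1986), and Künsch (1984) developed influence functions for statistics of consecutive observations. Our first construction saturates block sums, as generalized median-of-means estimators do (Minsker, 2019). The passage from periodic sequences to telescoping terms follows an idea of Livšic (1972). The last step of the lower bound is a steady-state generator argument in the spirit of Braverman & Dai (2017).

## 3 Window Rules

### 3.1 Definition

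Let $Z_t=(z_{t-W},\dots,z_{t-1})$, with $z_i=0$ for $i\le0$. A *window rule of length $W$* consists of an initial threshold and a bounded Borel function $\Phi:\mathbb R^W\to\mathbb R$, with
$$q_{t+1}=q_t+\Phi(Z_{t+1}).$$

This includes constant-step descent on any Lipschitz loss of the residual. It also includes any rescaling, insensitive zone or bounded momentum term computed from a finite window of residuals. Apart from its projection and warm-up, Algorithm 1 of Anonymous (2026) with window $W_0$ and a fixed insensitive zone is a window rule of length $2W_0+1$. Their adaptive zone depends recursively on past gradients, and that recursion lies outside the class.

For a finite word $w$ of real numbers, let $A(w)$ and $B(w)$ be the sums of $\Phi$ and $b$ over one period of the periodic extension of $w$. Write $\bar A=A/|w|$ and $\bar B=B/|w|$.

Let $r(Z)$ be the total change in threshold when $W$ zero residuals follow the window $Z$. We call $p_t=q_t+r(Z_t)$ the *settled threshold*.

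### 3.2 Mathematical Properties

**Theorem 3.1 (Structure).** *Suppose a window rule has $\mathrm{Bias}\le\delta\le m/2$. There is $\eta>0$ such that every word satisfies*
$$|\bar A/\eta-\bar B|\le\delta+\frac{4\delta}{m}(|\bar B|+\delta),\tag{1}$$
*and every residual sequence satisfies*
$$\Big|\frac{p_{t+n}-p_t}{\eta}-\sum_{i=t}^{t+n-1}b(z_i)\Big|\le\frac{9\delta}{m}(n+4W).\tag{2}$$
*Moreover, a window rule has zero bias if and only if $q_t=\mathrm{const}+\eta\sum_{i<t}b(z_i)-h(Z_t)$ for some $\eta>0$ and bounded $h$.*

The bound (2) does not involve $\|\Phi\|_\infty$, which allows us to treat corrections much larger than $\eta$. Define the *influence function*
$$\psi(x)=\frac1\eta\sum_{j=1}^W\Big(\mathbb E[\Phi(\xi_1,\dots,\xi_W)\mid\xi_j=x]-\mathbb E\Phi(\xi_1,\dots,\xi_W)\Big).$$

**Theorem 3.2 (Influence Bound).** *Under the conditions of Theorem 3.1, every centered $a$ with $\|a\|=1$ satisfies*
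$$|\langle\psi-b,a\rangle|\le\delta\,\mathbb E\Big|\sum_{j=1}^Wa(\xi_j)\Big|+\frac{4\delta}{m}(\sigma+\delta\sqrt W).$$

For fixed $a$ and large $W$, the main term is asymptotic to $\delta\sqrt{2W/\pi}$. This limits how far a rule can rotate its influence function from $b$ toward $\varphi$. Both proofs are in Appendix A.

## 4 Two Magnitude-Aware Calibrations

Call a function *regular* if it is $C^2$ and bounded together with its first two derivatives. Both rules use a centered regular function $a$.

### 4.1 Saturated Calibration

Let $\|a\|=1$, and let $g$ be regular, odd and nondecreasing. **Rule A** is
$$q_{t+1}=q_t+\eta\Big[b(z_t)+\frac{g(G_t)-g_W}{\sqrt W}\Big],\qquad G_t=\frac1{\sqrt W}\sum_{j=0}^{W-1}a(z_{t-j}),$$
where $g_W=\mathbb E g(W^{-1/2}\sum_{j\le W}a(\xi_j))$. Because the saturation acts on the window sum, the correction is only $O(W^{-1/2})$. Each residual still has influence of order one.

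### 4.2 Telescoping Calibration

Let $v=a-b$, and let $\mathrm{clip}_H$ be the projection onto $[-H,H]$. **Rule B** is
$$\hat q_{t+1}=\hat q_t+\eta b(z_t),\qquad q_t=\hat q_t+\eta\,\mathrm{clip}_H(K_t),\qquad K_t=\sum_{j=1}^{W-1}\Big(1-\frac jW\Big)v(z_{t-j}).$$
It applies each magnitude correction at once and withdraws it over the next $W$ rounds. Both rules are window rules of length $W$.

**Proposition 4.1 (Coverage).** *Let the scores and the initial value ($q_1$ for A, $\hat q_1$ for B) lie in an interval of length $R$. For Rule A, suppose $\delta_A:=(\|g\|_\infty+|g_W|)/\sqrt W<m$. Then*
$$\Big|\frac1T\sum_{t\le T}b(z_t)\Big|\le\delta_A+\frac{R+2\eta}{\eta T}\quad\text{(A)},\qquad \Big|\frac1T\sum_{t\le T}b(z_t)\Big|\le\frac{R+\eta(H+1)}{\eta T}\quad\text{(B)}.$$

*Proof.* Under Rule A, a threshold outside the interval moves toward it, and every step has size at most $2\eta$. Under Rule B, $\hat q_t$ moves toward the interval whenever it is more than $\eta H$ away, and its steps have size at most $\eta$. Sum the respective updates. □

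## 5 Theoretical Analysis

We work under Assumption 2.1 with $F$ and $\alpha$ fixed. Limits are along sequences with $\omega\to0$ and $\delta\to0$, where $\delta=0$ is allowed and $W$ may vary. Define
$$\rho(W,\delta,\omega)=\frac{\inf\{\mathrm{Reg}:\text{window rules of length }W\text{ with }\mathrm{Bias}\le\delta\}}{\sigma\omega/2}.$$
The rules may depend on $F$ and $\omega$. The ratio $\rho$ is nonincreasing in $W$ and in $\delta$. The *critical short-window regime* is
$$W\omega\to0,\qquad \delta\sqrt{2W/\pi}\to\sigma\sin\gamma,\qquad \gamma\in[0,\theta].\tag{3}$$

### 5.1 Regret Bounds

**Theorem 5.1 (Lower Bounds).**

1. *Every algorithm, with or without a window, has $\mathrm{Reg}\ge(\cos\theta-o(1))\,\sigma\omega/2$.*
2. *In regime (3),*
$$\liminf\rho\ge\frac{\cos\theta}{\cos(\theta-\gamma)}.$$

**Theorem 5.2 (Upper Bounds).**

1. *The one-bit tracker with $\eta=\omega/\sigma$ has $\mathrm{Reg}=(1+o(1))\,\sigma\omega/2$.*
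2. *In regime (3),*
$$\limsup\rho\le\frac{\cos\theta}{\cos(\theta-\gamma)}\sqrt{1+(\pi-3)\tan^2\gamma}.$$
3. *If $W\omega\to0$ and $\delta\sqrt W\to\infty$, then $\limsup\rho\le\cos\theta$.*
4. *If $W\omega\to\lambda\in(0,\infty)$, then, with $\kappa(x)=\int_0^1\!\int_0^1e^{-x|u-u'|}\,du\,du'$,*
$$\limsup\rho(W,0,\omega)\le\sqrt{\cos^2\theta+\kappa(f_0\lambda/\sigma)\sin^2\theta}.$$

Both bounds for regime (3) equal $1-\gamma\tan\theta+O(\gamma^2)$. They therefore identify the exact initial rate at which bias buys efficiency. The proofs are in Appendices B and C.

### 5.2 The Threshold

**Corollary 5.3 (Sharp Threshold).** *Under Assumption 2.1, as $\delta,\omega\to0$,*
$$\rho\to1\iff W(\delta^2+\omega)\to0,\qquad\qquad W(\delta^2+\omega)\to\infty\implies\rho\to\cos\theta.$$

*Proof.* If $W(\delta^2+\omega)\to0$, apply Theorem 5.1(2) with $\gamma=0$ and Theorem 5.2(1).

Otherwise, some subsequence has either $W\omega$ bounded away from zero, or $W\omega\to0$ and $\delta\sqrt W$ bounded away from zero. In the first case, shorten the window and apply Theorem 5.2(4). In the second, decrease $\delta$ and apply Theorem 5.2(2) with a small $\gamma>0$. Either way, $\limsup\rho<1$ along the subsequence.

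Now let $W(\delta^2+\omega)\to\infty$. Theorem 5.1(1) gives the lower bound. Along subsequences with $W\omega\to\infty$, shorten the window and let $\lambda\to\infty$ in Theorem 5.2(4). Along those with $W\omega$ bounded, $\delta\sqrt W\to\infty$, and Theorem 5.2(3) applies to the window $\lceil\sqrt W/\delta\rceil=o(W)$. □

The squared tracking error is of order $\omega$. So magnitudes begin to help when the sampling variance $1/W$ of the window falls to the order of the squared bias plus the squared tracking error.

## 6 Numerical Illustration

For Gaussian noise and $\alpha=0.1$, we have $\cos\theta\approx0.585$. The table evaluates the asymptotic bounds on $\rho$ for short windows. These are formula values, not simulations.

| $\lim\delta\sqrt W$ | 0 | 0.05 | 0.1 | 0.2 | $\infty$ |
|---|---|---|---|---|---|
| Lower bound | 1 | 0.851 | 0.750 | 0.631 | 0.585 |
| Upper bound | 1 | 0.852 | 0.754 | 0.649 | 0.585 |

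For $W=100$, the column $0.1$ corresponds to one percentage point of worst-case coverage error.

## 7 Conclusion

Under slow random-walk drift and smooth noise, an unbiased short-window rule cannot improve the leading regret constant of the one-bit tracker. A bias of order $W^{-1/2}$ permits an improvement, and so does a window of order $1/\omega$.

The efficiency guarantees require tuning to the noise law and drift size. The window lower bound does not cover projections, time-varying rules or additional recursive state. The exact constant at the threshold also remains open, since our bounds differ at second order in $\gamma$ and do not match when $W\omega\asymp1$.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

**Step 1: Words of both signs.** Starting from the zero window, a word $w$ of residuals changes the threshold by $A(w)$, up to an error $C_0=2W\|\Phi\|_\infty$.

Suppose that every word with nonpositive entries has $A\ge0$. By induction, the constant score $q_1-C_0$ is then always covered, so $\mathrm{Bias}\ge\alpha$. This is a contradiction, so some word $w_-$ with nonpositive entries has $A<0$. In the same way, the constant score $q_1+C_0+1$ shows that some word $w_+$ with positive entries has $A>0$.

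**Step 2: Balanced sequences.** Call a word *closed* if it ends in $W$ zeros. Starting from the zero window, a closed word changes the threshold by exactly $A(w)$ and restores that window.

Take closed words $w,w'$ with $\bar A>0>\bar A'$. Repeatedly append $w$ if the threshold is nonpositive, and $w'$ otherwise. The threshold stays bounded, so these residuals are produced by the bounded scores $s_t=q_t+z_t$. The fraction of time spent in $w$ tends to $-\bar A'/(\bar A-\bar A')$. The bias constraint therefore gives
$$|\bar A\bar B'-\bar A'\bar B|\le\delta(\bar A-\bar A').$$
Equivalently,
$$\frac{\bar B-\delta}{\bar A}\le\frac{\bar B'-\delta}{\bar A'},\qquad \frac{\bar B'+\delta}{\bar A'}\le\frac{\bar B+\delta}{\bar A}.$$
A closed word with $A=0$ satisfies $|\bar B|\le\delta$, by periodic repetition.

**Step 3: Supporting lines.** For any word $w$, the averages of the closed word $w^k0^W$ converge to those of $w$ as $k\to\infty$. In particular, closed words of both signs exist. In each of the two inequalities above, choose a number between the supremum of the left side and the infimum of the right side. This gives $c,c'$ with
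$$\bar B-\delta\le c\bar A,\qquad c'\bar A\le\bar B+\delta$$
for all closed words, and hence for all words.

Substituting $w_+$ and $w_-$ shows that $c,c'>0$ and
$$\frac{1-\alpha-\delta}{1-\alpha+\delta}\le\frac c{c'}\le\frac{\alpha+\delta}{\alpha-\delta}.$$
Thus $|c/c'-1|\le4\delta/m$. Since $\bar B-\delta\le c\bar A\le(c/c')(\bar B+\delta)$, we obtain (1) with $\eta=1/c$.

**Step 4: The settled threshold.** Let $w=(z_{t-W},\dots,z_{t+n-1},0^W)$ and $w'=(Z_t,0^W)$. Then
$$A(w)-A(w')=p_{t+n}-p_t,\qquad B(w)-B(w')=\sum_{i=t}^{t+n-1}b(z_i).$$
The right side of (1) is at most $9\delta/m$, and $|w|+|w'|=n+4W$. This proves (2).

For $\delta=0$, (2) is the stated representation with $h=r$. Conversely, given that representation, $q_t+h(Z_t)$ moves toward the range of the scores whenever it is more than $\|h\|_\infty$ away. The partial sums of $b(z_t)$ are therefore bounded. □

### A.2 Proof of Theorem 3.2

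Let $w=(\xi_1,\dots,\xi_W)$. Its law and the sum $\sum_ja(\xi_j)$ are invariant under cyclic rotation. Averaging $\Phi$ over the rotations of $w$ gives $\bar A(w)$. Hence
$$\langle\psi-b,a\rangle=\mathbb E\Big[\big(\bar A(w)/\eta-\bar B(w)\big)\sum_ja(\xi_j)\Big].$$
Apply (1), then Cauchy–Schwarz with $\mathbb E\bar B(w)^2=\sigma^2/W$. □

## B Proof of Theorem 5.1

### B.1 The Bound for All Algorithms

This part is the van Trees argument (Gill & Levit, 1995) with a clipped error. Put $u=1-\omega\sqrt I$. Differentiate the log-density of $(q_1^*,\dots,q_t^*,s_1,\dots,s_{t-1})$ in the direction that moves each $q_j^*$ by $u^{t-j}$. The derivative is
$$\Xi_t=\sum_{j<t}u^{t-j}\varphi(\xi_j)-\frac{1-u}{\omega}\sum_{j=2}^tu^{t-j}\zeta_j-\frac{u^{t-1}}\omega\zeta_1,$$
and
$$\lim_t\mathbb E\Xi_t^2=I\,\frac{1+u^2}{1-u^2}=(1+o(1))\frac{\sqrt I}\omega.$$
Integration by parts gives $\mathbb E[\mathrm{clip}_\varepsilon(e_t)\Xi_t]=\mathbb P(|e_t|<\varepsilon)$. With $d_t=\mathbb E\,\mathrm{clip}_\varepsilon(e_t)^2$, it follows that
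$$1-d_t/\varepsilon^2\le(d_t\,\mathbb E\Xi_t^2)^{1/2}.$$
Thus $\liminf_td_t\ge(1-o(1))\omega/\sqrt I$. Finally, $D(e)\ge(f_0/2-C\varepsilon)\,\mathrm{clip}_\varepsilon(e)^2$, and $\varepsilon>0$ is arbitrary. □

### B.2 A Comparison Lemma

Write $\bar e=\min(|e|,1)$ and $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The next lemma is a form of Hellinger subadditivity (compare Jayram, 2009).

**Lemma B.1.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. with law $F$ and independent of a $\sigma$-field $\mathcal G$. Let $z_i=\xi_i-e_i$, where $e_i$ is determined by $\mathcal G$ and $z_1,\dots,z_{i-1}$. Then the laws of $(\mathcal G,z)$ and $(\mathcal G,\xi)$ satisfy $\mathsf H^2\le C\sum_i\mathbb E\bar e_i^2$.*

*Proof.* Put $d(e)=1-\int\sqrt{f(x)f(x+e)}\,dx\le\min(1,Ie^2/8)$ and $d=\sum_i\mathbb Ed(e_i)$. The process $R_i=\prod_{j\le i}\sqrt{f(z_j)/f(\xi_j)}$ has conditional mean $R_{i-1}(1-d(e_i))$, and $R_i^2$ is a supermartingale.

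Let $\nu$ be the first index with $R_i>2$, or $k$ if there is none. Then $\mathbb ER_\nu\ge1-2d$, and so $\mathbb E(R_\nu-1)^2\le4d$. Since $R\le2(R-1)^2$ for $R>2$,
$$\mathbb ER_k\ge\mathbb ER_\nu-\mathbb E[R_\nu;R_\nu>2]\ge1-10d.$$
Now use $\mathsf H^2=2(1-\mathbb ER_k)$. □

### B.3 The Bound for Window Rules

Assume (3). It suffices to consider a sequence of rules with $\mathrm{Bias}\le\delta$ for which $\mathrm{Reg}/\omega$ has a finite limit. Take $\eta$ and $\psi$ from Section 3.

Fix a positive integer $L$ and put $n=LW$. Constants and $O(\cdot)$ bounds do not depend on $L$, and hold once $\omega$ is small enough for that $L$. The symbol $o(\cdot)$ refers to $\omega\to0$ with $L$ fixed.

We count time from an independent random origin, uniform on the integers in $(2/\omega,T]$. Choose $T=T(\omega)$ so large that, for $|j|\le1/\omega$,
$$\mathbb ED(e_j)\le\mathrm{Reg}+\omega^2,$$
and shifting the origin by $j$ changes its law by at most $\omega^2$ in total variation. Since $D(e)\ge c\bar e^2$, we have $\mathbb E\bar e_j^2\le C\omega$.

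Let $\mathbb P_0$ be the reference law under which $z_{-W},\dots,z_{n-1}$ are i.i.d. with law $F$, independent of the earlier history and of all $\zeta_t$. The earlier history and the $\zeta_t$ keep their true joint law. Restricted to these variables and the first $k$ of the residuals, Lemma B.1 gives
$$\mathsf H(\mathbb P,\mathbb P_0)\le C\sqrt{k\omega}.\tag{4}$$
In particular, the total variation distance on the whole block is $o(1)$.

**Step 1: A block under the reference law.** Write
$$S=\frac{p_n-p_0}\eta=\sum_{i=0}^{n-1}b(z_i)+U.$$
Split the block into $L$ pieces of length $W$. By (2), $U=U_1+\dots+U_L$ with $|U_k|\le C\sqrt W$. The contribution of each piece to $S$ depends only on its own residuals and the preceding $W$. Therefore
$$\|U\|_\infty\le CL\sqrt W,\qquad \mathrm{Var}_0S\le Cn,\qquad |\mathbb E_0[U\mid Z_0]-\mathbb E_0U|\le C\sqrt W.\tag{5}$$

We also have $\eta S=\sum_{i=1}^n\Phi(Z_i)+r(Z_n)-r(Z_0)$. For centered $a$, the contributions of the two $r$ terms cancel in the identity
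$$\mathbb E_0\Big[S\sum_{i=-W}^{n-1}a(z_i)\Big]=n\langle\psi,a\rangle.\tag{6}$$

Let $\psi_*$ be the projection of $\psi$ onto the plane spanned by $b$ and $\varphi$. Theorem 3.2 gives
$$\limsup\|\psi_*-b\|\le\sigma\sin\gamma.$$
For $\gamma=0$, this follows from $\mathbb E|\sum_ja(\xi_j)|\le\sqrt W$. For $\gamma>0$ we have $W\to\infty$, and the central limit theorem gives $W^{-1/2}\mathbb E|\sum_ja(\xi_j)|\to\sqrt{2/\pi}$. The convergence is uniform on the unit circle of the plane, because the left side is 1-Lipschitz in $a$.

Consequently $\langle\psi_*,b\rangle\ge c>0$, and the angle between $\psi_*$ and $b$ is at most $\gamma+o(1)$.

Put $\Gamma=\mathbb E_0[S\sum_{i=0}^{n-1}\varphi(z_i)]$. Only the first piece of $S$ depends on $Z_0$, so (6) gives $\Gamma=n\langle\psi_*,\varphi\rangle+O(W)$. Cauchy–Schwarz in (6) gives $\mathbb E_0S^2\ge n^2\|\psi_*\|^2/(n+W)\ge cn$. Hence
$$\frac{|\Gamma|}{\sqrt{n\,\mathbb E_0S^2}}\le\sqrt I\cos(\theta-\gamma)+O(1/L)+o(1).\tag{7}$$

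We also need a constant $c_0>0$, independent of $L$, such that
$$\mathbb P_0(|S|>c_0\sqrt n)\ge c_0.\tag{8}$$
Suppose that $\mathbb P_0(|S|>\varepsilon\sqrt n)<\varepsilon\le1/2$. The variance bound in (5) then gives $\mathbb E_0S^2\le Cn$. The sum $\sum_{i=-W}^{n-1}b(z_i)$ has $L^4(\mathbb P_0)$ norm $O(\sqrt n)$. By Hölder's inequality, the left side of (6) with $a=b$ is at most $C\varepsilon^{1/4}n$. The right side is at least $cn$, which is impossible for small $\varepsilon$.

**Step 2: Separating the settled threshold from the window.** Put $x_t=p_t-q_t^*$, so that $e_t=x_t-r(Z_t)$. Each $b(z_i)$ is a bounded martingale difference plus $F(0)-F(e_i)=O(\bar e_i)$. Together with (2), this gives
$$\|x_0-x_{-W}\|_{L^2}\le C(\eta+\omega)\sqrt W,\qquad \max_{0\le j\le n}\|x_j-x_{-W}\|_{L^2}\le CL(\eta+\omega)\sqrt W.\tag{9}$$

Let $\ell=\sqrt\omega+\eta\sqrt W$. Then $(x_{-W}-r(Z_0))/\ell$ is tight under $\mathbb P$, and by (4) also under $\mathbb P_0$. Let $\mu$ be a median of $r(Z_0)$ under $\mathbb P_0$. Independence gives
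$$\mathbb P_0(|x_{-W}-\mu|>u)\le2\,\mathbb P_0(|x_{-W}-r(Z_0)|>u).$$
Thus $(x_{-W}-\mu)/\ell$ is tight. Shifting the origin shows that $(x_0-\mu)/\ell$ and $(x_n-\mu)/\ell$ obey the same asymptotic tail bounds.

Now $\eta S=x_n-x_0+o_P(\sqrt\omega)$. So there is $M_0$, independent of $L$, with $\limsup\mathbb P_0(\eta|S|>M_0\ell)<c_0$. By (8), $c_0\eta\sqrt{LW}\le M_0\ell$ eventually. Since $L$ is arbitrary,
$$\eta\sqrt W=o(\sqrt\omega).\tag{10}$$

Define $X_t=(x_t-\mu)/\sqrt\omega$ and $Y_t=(r(Z_t)-\mu)/\sqrt\omega$. The pair $(X_0,Y_0)$ is tight, so we may pass to a subsequence along which it converges in law to $(X,Y)$.

By (9) and (10), $X_j-X_{-W}\to0$ in $L^2$, uniformly for $0\le j\le n$. Under $\mathbb P_0$, the $Y_j$ have a common law and are independent of $X_{-W}$. Hence, uniformly in these $j$,
$$(X_0,X_j,Y_j)\Rightarrow(X,X,Y),\qquad X\text{ and }Y\text{ independent}.\tag{11}$$
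Fatou's lemma gives
$$\lim\frac{\mathrm{Reg}}\omega\ge\frac{f_0}2\,\mathbb E(X-Y)^2\ge\frac{f_0}2\,\mathrm{Var}X.\tag{12}$$
Here the finiteness of $\mathbb E(X-Y)^2$ and independence imply that $X$ and $Y$ are square integrable.

**Step 3: The restoring force.** Fix a smooth $V$ such that $V'$ has compact support and $\mathbb EV'(X)=0$. Constants may now depend on $V$. By subtracting an $o(1)$ multiple of a fixed bump function from $V'$, we arrange that $\mathbb EV'(X_0)=0$ exactly.

Put $\mathcal A=n(\eta^2+\omega^2)/\omega$. Then $\mathcal A\ge2n\eta$, and $\mathcal A\to0$ by (10). We claim that
$$\frac\eta{\sqrt\omega}\,\mathbb E[V'(X_0)S]=-\eta\Gamma\,\mathbb E[XV'(X)]+o(\mathcal A)+O(\mathcal A/L).\tag{13}$$

*The coverage bits.* The variables $(F(e_i)-F(0))/\sqrt\omega$ are bounded in $L^2$. By (11), they converge jointly with $X_0$ to $f_0(X-Y)$. Since $\mathbb E[YV'(X)]=0$,
$$\mathbb E\Big[V'(X_0)\sum_{i=0}^{n-1}b(z_i)\Big]=-nf_0\sqrt\omega\,\big(\mathbb E[XV'(X)]+o(1)\big).\tag{14}$$

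*Expansion of the remainder.* Let $M(x,Z)$ be the expectation of $U$ when the block starts from $x_0=x$ and $Z_0=Z$. Given $Z$, the variable $U$ is a fixed bounded function of
$$s_i-p_0=\xi_i+(q_i^*-q_0^*)-x,\qquad 0\le i<n.$$
We can therefore differentiate their density in $x$, without any smoothness of $\Phi$:
$$\partial_xM=-\mathbb E\Big[U\sum_{i=0}^{n-1}\varphi(\xi_i)\,\Big|\,x,Z\Big],\qquad |\partial_x^2M|\le n\|U\|_\infty\Big(\int|f''|+2I\Big).$$
Expand $M(\mu,Z_0)$ around $x_0$. The error is $O(n\omega\|U\|_\infty)=o(n\sqrt\omega)$ whenever $V'(X_0)\ne0$, so
$$\mathbb E[V'(X_0)U]=\mathbb E[V'(X_0)M(\mu,Z_0)]-\sqrt\omega\,\mathbb E\Big[X_0V'(X_0)\,U\sum_i\varphi(\xi_i)\Big]+o(n\sqrt\omega).\tag{15}$$

*The second expectation on the right of (15).* Replace $\varphi$ by a centered, bounded, Lipschitz $\tilde\varphi$. This costs at most $C\sqrt L\,n\|\varphi-\tilde\varphi\|$. Replacing $\tilde\varphi(\xi_i)$ by $\tilde\varphi(z_i)$ then costs a constant times $n\sqrt\omega\|U\|_\infty=o(n)$.

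For fixed $L$, the variable $n^{-1}U\sum_i\tilde\varphi(z_i)$ is bounded in $L^2$ under both laws. We may thus replace $X_0$ by $X_{-W}$, and $\mathbb P$ by $\mathbb P_0$, at cost $o(n)$. Letting $\tilde\varphi\to\varphi$ shows that the expectation equals
$$\mathbb E[XV'(X)]\;\mathbb E_0\Big[U\sum_i\varphi(z_i)\Big]+o(n)=\mathbb E[XV'(X)]\,(\Gamma-nf_0)+o(n).\tag{16}$$

*The first expectation on the right of (15).* We have $|\partial_xM|\le\|U\|_\infty\sqrt{nI}$. This bound, followed by Lemma B.1 applied from time $0$, gives
$$M(\mu,Z_0)=M(x_0,Z_0)+o_P(\sqrt W)=\mathbb E_0[U\mid Z_0]+o_P(\sqrt W).$$
The difference between the outer expressions is a function of $Z_0$ bounded by $CL\sqrt W$. By (4), it is $o(\sqrt W)$ in $L^2$ under both laws. By (5), $\tilde M=M(\mu,Z_0)-\mathbb E_0M(\mu,Z_0)$ therefore has $L^2$ norm $O(\sqrt W)$ under both laws.

Since $\mathbb EV'(X_0)=0$, the expectation in question equals
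$$\mathbb E[(V'(X_0)-V'(X_{-W}))\tilde M]+\mathbb E[V'(X_{-W})\tilde M].$$
The first term is $O((\eta+\omega)W/\sqrt\omega)$ by (9). The second vanishes under $\mathbb P_0$. Under $\mathbb P$ it is $O(W\sqrt\omega)$, by (4) with $k=W$ and the inequality
$$|\mathbb EJ-\mathbb E_0J|\le\mathsf H\cdot\big(\|J\|_{L^2(\mathbb P)}+\|J\|_{L^2(\mathbb P_0)}\big).$$
After multiplication by $\eta/\sqrt\omega$, both terms are $O(\mathcal A/L)$. Combining this with (14)–(16) proves (13).

**Step 4: Balancing drift and noise.** Let
$$\Delta=X_n-X_0=\frac{\eta S-\omega\sum_{i=1}^n\zeta_i}{\sqrt\omega}.$$
Under $\mathbb P$, the variable $S$ is the sum of a martingale with bounded increments, the bounded term $U$, and a term of $L^2$ norm $O(n\sqrt\omega)=o(\sqrt n)$. Under $\mathbb P_0$ the last term is absent. For fixed $L$, $\Delta^2/\mathcal A$ is thus uniformly integrable under both laws.

It follows from (4) and (11) that
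$$\mathbb E[V''(X_0)\Delta^2]=\mathbb EV''(X)\;\mathbb E_0\Delta^2+o(\mathcal A).$$
The second-order Taylor remainder of $V(X_0+\Delta)$ is at most $C\Delta^2\min(1,|\Delta|)$, which has mean $o(\mathcal A)$. By the choice of origin, $\mathbb EV(X_n)-\mathbb EV(X_0)=O(\omega^2)=o(\mathcal A)$. Using (13) and the independence of $\zeta_1,\dots,\zeta_n$ from $X_0$, we obtain
$$\tfrac12\,\mathbb E_0\Delta^2\;\mathbb EV''(X)=\eta\Gamma\,\mathbb E[XV'(X)]+o(\mathcal A)+O(\mathcal A/L).$$
Moreover,
$$\mathbb E_0\Delta^2=\frac{\eta^2\mathbb E_0S^2+n\omega^2}{\omega}\ge\max\Big(c\mathcal A,\ 2\eta\sqrt{n\,\mathbb E_0S^2}\Big).$$
Divide by $\tfrac12\mathbb E_0\Delta^2$ and apply (7). The law of $X$ does not depend on $L$, so letting $\omega\to0$ and then $L\to\infty$ yields
$$|\mathbb EV''(X)|\le\sqrt I\cos(\theta-\gamma)\,|\mathbb E[XV'(X)]|.$$

Finally, take $V'(x)=(x-c_k)\chi(x/k)$, where $\chi$ is a smooth cutoff equal to one near zero and $c_k$ makes $\mathbb EV'(X)=0$. As $k\to\infty$, dominated convergence gives $1\le\sqrt I\cos(\theta-\gamma)\,\mathrm{Var}X$. Substitute this into (12) and use $f_0=\sigma\sqrt I\cos\theta$. □

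## C Proof of Theorem 5.2

Throughout, $\eta$ is a fixed multiple of $\omega$, and $a,g$ are fixed before $\omega\to0$. For a random sequence, write $\|y\|_*=\limsup_t(\mathbb Ey_t^2)^{1/2}$. Put $N=\|e\|_*+\sqrt\omega$.

**Step 1: Stability.** Use Rule A with $W\to\infty$ or $g=0$, or Rule B with $H=\omega^{-3/4}$. Let $y_t=e_t$ for Rule A and $y_t=\hat q_t-q_t^*$ for Rule B. Then $|e_t-y_t|=o(1)$ uniformly.

Fix $\varepsilon>0$. For small $\omega$ and $|y_t|>\varepsilon$, the increment of $y_t/\eta$ has drift at least $c_\varepsilon>0$ toward zero. The increment is also uniformly sub-Gaussian. As in Hajek (1982), a small fixed $u>0$ therefore gives
$$\mathbb E\cosh(uy_{t+1}/\eta)\le(1-c)\,\mathbb E\cosh(uy_t/\eta)+Ce^{u\varepsilon/\eta}.$$
Hence $\limsup_t\mathbb E[e_t^4;|e_t|>3\varepsilon]$ is exponentially small in $1/\omega$. Since $\varepsilon$ is arbitrary,
$$\|e\|_*=o(1),\qquad \|e^2\|_*=o(N).\tag{17}$$

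**Step 2: A linear comparison system.** For a bounded gain $k\ge f_0$, define the filter
$$(\mathcal LR)_{t+1}=(1-\eta k)(\mathcal LR)_t+\eta R_t.$$
We always have $\|\mathcal LR\|_*\le\|R\|_*/k$. If $\mathbb ER_tR_{t'}=0$ for $|t-t'|\ge d$, then $\|\mathcal LR\|_*\le C\sqrt{\eta d}\,\|R\|_*$. Call $R$ *negligible* if $\|\mathcal LR\|_*=o(N)$.

The sequence $b(z_t)-b(\xi_t)+f_0e_t$ is $O(e_t^2)$ plus a martingale difference with second moment $O(\mathbb E|e_t|)$. By (17), it is negligible.

Let $J$ be centered, stationary and independent of $\zeta$. The stationary solution of
$$e^\circ_{t+1}=(1-\eta k)e_t^\circ+\eta J_t-\omega\zeta_{t+1}$$
has variance
$$(1+o(1))\frac{\eta^2\Sigma_\omega+\omega^2}{2\eta k},\qquad \Sigma_\omega=\sum_{j\in\mathbb Z}(1-\eta k)^{|j|}\,\mathrm{Cov}(J_0,J_j).$$
Suppose that $\Sigma_\omega=O(1)$ and $\|e-e^\circ\|_*=o(N)$. Then $N=O(\sqrt\omega)$, and (17) makes the cubic term of $D$ contribute $o(\omega)$. Consequently
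$$\mathrm{Reg}=\frac{f_0}2\cdot\frac{\eta^2\Sigma_\omega+\omega^2}{2\eta k}+o(\omega).\tag{18}$$
For the one-bit tracker, take $J_t=b(\xi_t)$ and $k=f_0$. This proves part 1.

**Step 3: Linearizing Rule A.** Suppose that $W\to\infty$, $W\omega\to0$ and $\beta:=\mathbb Ea'(\xi)=\langle a,\varphi\rangle\ge0$. Let $G_t^\circ=W^{-1/2}\sum_{j<W}a(\xi_{t-j})$ and $t'=t-W+1$. Summing the update gives
$$\max_{j\le W}\|e_{\cdot+j}-e_\cdot\|_*\le C\omega(\sqrt W+W\|e\|_*)=o(N).$$
Expand $a(\xi_i-e_i)-a(\xi_i)=-\beta e_i-e_i(a'(\xi_i)-\beta)+O(e_i^2)$. The middle terms are martingale differences, so their window average has norm $O(N/\sqrt W)$. Thus, in $\|\cdot\|_*$,
$$W^{-1/2}(G_t-G_t^\circ)=-\beta e_{t'}+o(N).$$

Since $g$ is Lipschitz, $W^{-1/2}(g(G_t)-g(G_t^\circ))$ differs by $o(N)$ from
$$Q_t=W^{-1/2}\big[g(G_t^\circ-\sqrt W\beta e_{t'})-g(G_t^\circ)\big].$$
The variable $G_t^\circ$ is independent of the history before round $t'$. The conditional mean of $Q_t$ given that history is $-h(e_{t'})$, where
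$$h(y)=W^{-1/2}\,\mathbb E\big[g(G_t^\circ)-g(G_t^\circ-\sqrt W\beta y)\big].$$
This function satisfies $h(0)=0$, $0\le h'\le C$ and $|h''|\le C\sqrt W$.

The sequence $Q_t+h(e_{t'})$ has norm $O(N)$ and is uncorrelated at lags of at least $W$. It is negligible because $\eta W\to0$. The sequence $h(e_{t'})-h(e_t)$ is negligible as well. Therefore
$$e_{t+1}=e_t-\eta\big(f_0e_t+h(e_t)\big)+\eta J_t-\omega\zeta_{t+1}+\eta R_t,\qquad J_t=b(\xi_t)+\frac{g(G_t^\circ)-g_W}{\sqrt W},$$
with $R$ negligible.

Take $k=f_0+h'(0)$ and $\tilde e=e^\circ+\mathcal LR$. Since $h$ is nondecreasing and Lipschitz, for small $\eta$,
$$|e_{t+1}-\tilde e_{t+1}|\le(1-\eta f_0)|e_t-\tilde e_t|+\eta\,|h(\tilde e_t)-h'(0)\tilde e_t|.$$
The terms $g(G_t^\circ)$ are independent within each residue class of $t$ modulo $W$. Summing the $L^4$ norms over these classes shows that $\|e_t^\circ\|_{L^4}=O(\sqrt\omega)$. Hence
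$$\|h(\tilde e)-h'(0)\tilde e\|_*\le C\sqrt W\omega+o(N)=o(N).$$
This proves $\|e-e^\circ\|_*=o(N)$.

**Step 4: Optimizing Rule A.** Let $G,G_u$ be jointly normal, each standard, with correlation $u$. Put
$$\tau=\mathbb Eg'(G)=\mathbb E[Gg(G)],\qquad \Lambda=2\int_0^1\mathbb E[g(G)g(G_u)]\,du-\tau^2.$$
Windows at lag $j$ overlap in a fraction $1-|j|/W$, and $(1-\eta k)^W\to1$. The bivariate central limit theorem thus gives
$$g_W\to0,\qquad k\to\langle b+\tau a,\varphi\rangle,\qquad \Sigma_\omega\to\Sigma:=\|b+\tau a\|^2+\Lambda.$$
With $\eta=\omega/\sqrt\Sigma$, (18) becomes
$$\frac{\mathrm{Reg}}{\sigma\omega/2}\to\frac{f_0}\sigma\cdot\frac{\sqrt{\|b+\tau a\|^2+\Lambda}}{\langle b+\tau a,\varphi\rangle}.\tag{19}$$
This expression is continuous in $a\in L^2(F)$ and in $g\in L^2(N(0,1))$.

For part 2, the case $\gamma=0$ follows from part 1, so let $\gamma>0$. In the plane of $b$ and $\varphi$, measure angles from $b$ toward $\varphi$. Let $a_0$ be the unit vector at angle $\gamma+\pi/2$. Then $\langle a_0,\varphi\rangle=\sqrt I\sin(\theta-\gamma)\ge0$, so $a_0$ is a limit of centered regular unit functions with $\beta>0$.

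Put $d=\lim\delta\sqrt W$. Let $g$ approach $d\cdot\mathrm{sign}$ with $\|g\|_\infty<d$. By Proposition 4.1, each such rule eventually has bias at most $\delta$. In the limit,
$$\tau=d\sqrt{2/\pi}=\sigma\sin\gamma,\qquad \Lambda=\frac{4d^2}\pi\int_0^1\arcsin u\,du-\tau^2=(\pi-3)\tau^2.$$
The vector $b+\tau a_0$ has length $\sigma\cos\gamma$ and angle $\gamma$. Substituting into (19) proves part 2.

For part 3, every fixed bounded $g$ is eventually admissible. Take $\gamma=\theta$ in the choice of $a_0$, and let $g(x)$ approach $x\,\sigma\sin\theta$ in Gaussian $L^2$. Then $\Lambda\to0$, and (19) tends to $\cos\theta$.

**Step 5: Rule B.** Let $W\omega\to\lambda$. Choose $a$ with $\langle a,\varphi\rangle=f_0$, so that $\mathbb Ev(\xi-e)=O(e^2)$. Define $K_t^\circ$ like $K_t$, with $\xi$ in place of $z$.

The difference $v(z_t)-v(\xi_t)$ is $O(e_t^2)$ plus a martingale difference of norm $o(1)$. Hence
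$$\eta\|K-K^\circ\|_*\le C\eta W\|e^2\|_*+o(\eta\sqrt W)=o(N).$$
Also $\|K_t^\circ\|_{L^4}=O(\sqrt W)$, which gives $\eta\|\mathrm{clip}_H(K^\circ)-K^\circ\|_*=O(\eta W/H)=o(\sqrt\omega)$. Thus $e_t$ differs by $o(N)$ from $\hat q_t-q_t^*+\eta K_t^\circ$.

Since $K_{t+1}^\circ-K_t^\circ=v(\xi_t)-W^{-1}\sum_{j<W}v(\xi_{t-j})$, the latter sequence follows the linear system of Step 2 up to a negligible input, with
$$k=f_0,\qquad J_t=a(\xi_t)-\frac1W\sum_{j=0}^{W-1}v(\xi_{t-j}).$$

Let $a$ approach $a_1=(f_0/I)\varphi$. This changes $\sqrt{\Sigma_\omega}$ by $O(\|a-a_1\|)$, uniformly in $\omega$. The functions $a_1$ and $a_1-b$ are orthogonal, with norms $\sigma\cos\theta$ and $\sigma\sin\theta$. For $a_1$ we therefore have
$$\Sigma_\omega=\sigma^2\big(\cos^2\theta+\kappa(f_0\eta W)\sin^2\theta\big)+o(1).$$

Put $\Sigma_0=\sigma^2(\cos^2\theta+\kappa(f_0\lambda/\sigma)\sin^2\theta)$ and $\eta=\omega/\sqrt{\Sigma_0}\ge\omega/\sigma$. Since $\kappa$ is decreasing, $\Sigma_\omega\le\Sigma_0+o(1)$. Now (18) bounds the limiting regret ratio by $\sqrt{\Sigma_0}/\sigma$. Rule B has zero bias by Proposition 4.1, which proves part 4. □
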